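# Sharp Error Bounds for the Influence of Graph Elements

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions predict, without retraining, how the parameters of a simple graph convolution (SGC) model respond to the removal of an edge. The error bound of Chen, Li, Liu and Hong (2022) for this prediction is never smaller than the parameter change being predicted. We determine the true worst-case error. Consider a depth-$k$ model with $N$ training nodes and regularization strength $\lambda$, on a graph with degrees between $d_{\min}$ and $d_{\max}$, and remove $m$ edges. For a fixed number of classes, we prove that the error is at most of order

$$\eta\cdot\min\Big\{1,\ \eta\sqrt{d_{\max}/d_{\min}}\Big\},\qquad \eta=\frac{mk}{N d_{\min}\lambda^{3/2}}.$$

Over an explicit range of the parameters, we construct graphs that attain this rate in all six parameters at once, with no logarithmic gap. The lower bound also holds for the Newton step, and for every estimator that uses only the trained model, its Hessian and the affected components of the graph. We obtain matching bounds for node removal and for row-normalized propagation as well.

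## 1 Introduction

Removing an edge from a graph changes the representations of many training nodes at once. Chen et al. (2022) adapted influence functions (Hampel, 1974; Koh and Liang, 2017) to this situation for Simple Graph Convolution (Wu et al., 2019). Their estimates correlate well with retraining, and closely related updates are used in graph unlearning (Chien et al., 2022; Yi and Wei, 2025). We study the following question:

> *How far can the estimated influence of a graph element be from its actual influence, and which properties of the graph decide this?*

The known bounds leave the question open. The bound of Chen et al. contains a first-order term, and it would also be valid for an estimator that always predicts no change. Chien et al. prove a second-order bound, which gives a parameter error of $O(k^2/(\lambda^5N^2))$ for one edge. It concerns the Newton step, and it replaces the symmetric normalization of SGC by row normalization. We are not aware of a matching lower bound in either setting.

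Our contributions are the following.

- We bound the error of the influence function on every graph. The bound is at most the first-order term of Chen et al., and it is of second order for small perturbations. It yields error certificates for all edges at the cost of one forward propagation.
- We prove that the resulting worst-case rate is optimal up to an absolute constant, for the influence function and for all local estimators.
- We derive sharp rates for **(1)** node removal and **(2)** row normalization. In the second case, the rate for one edge is $k^2/(\lambda^3N^2d_{\min}^2)$. Symmetric normalization therefore costs an extra factor $\sqrt{d_{\max}/d_{\min}}$, which no analysis can remove.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of vectors and parameters, and for the operator norm of Hessians. We put $\|\mathbf u\|_{\mathbf H}^2=\mathbf u^\top\mathbf H\mathbf u$. The symbol $\asymp$ denotes equality up to absolute constant factors.

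**Simple Graph Convolution.** Let $G=(V,E)$ be a simple undirected graph with features $\mathbf x_v\in\mathbb R^D$, $\|\mathbf x_v\|\le1$. Let $\tilde{\mathbf A}=\mathbf A+\mathbf I$ be the adjacency matrix with self-loops, and let $\tilde{\mathbf D}=\mathrm{diag}(d_v)$ be its degree matrix. Degrees always count the self-loop. At depth $k\ge1$, the representations are $\mathbf Z=(\tilde{\mathbf D}^{-1/2}\tilde{\mathbf A}\tilde{\mathbf D}^{-1/2})^k\mathbf X$. If $(U_t)$ is the random walk with transition matrix $\mathbf P=\tilde{\mathbf D}^{-1}\tilde{\mathbf A}$, then

$$\mathbf z_v=\sqrt{d_v}\;\mathbb E_v\big[\mathbf x_{U_k}/\sqrt{d_{U_k}}\big].\tag{1}$$

There are $N$ training nodes and $K\ge2$ classes. The parameter $\theta\in\mathbb R^{(D+1)\times K}$ includes a bias, so the logits of node $v$ are $\theta^\top\bar{\mathbf z}_v$ with $\bar{\mathbf z}_v=(\mathbf z_v,1)$. With $\ell$ the cross-entropy loss, the trained model $\hat\theta$ minimizes

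$$\mathcal L(\theta)=\frac1N\sum_{v\in V_{\rm train}}\ell_\theta(\mathbf z_v,y_v)+\frac\lambda2\|\theta\|^2 .$$

**Influence Functions.** Let $F\subseteq E$ be the set of removed edges. A prime marks a quantity after the removal, and $\delta_v=\mathbf z_v'-\mathbf z_v$. Put $\mathbf H=\nabla^2\mathcal L(\hat\theta)$, $\mathbf H'=\nabla^2\mathcal L'(\hat\theta)$ and

$$\mathbf g=\nabla\mathcal L'(\hat\theta)=\frac1N\sum_{v\in V_{\rm train}}\big(\nabla\ell_{\hat\theta}(\mathbf z_v',y_v)-\nabla\ell_{\hat\theta}(\mathbf z_v,y_v)\big).$$

The actual influence, its estimate and the error are

$$\mathcal I^*(-F)=\hat\theta'-\hat\theta,\qquad \mathcal I(-F)=-\mathbf H^{-1}\mathbf g,\qquad \mathrm{Err}(-F)=\|\mathcal I^*(-F)-\mathcal I(-F)\|.$$

This is the estimator of Chen et al., with the factor $1/N$ written explicitly. The Newton step is $-\mathbf H'^{-1}\mathbf g$.

The per-node Hessians of cross-entropy are singular. In our normalization, Theorem 4.1 of Chen et al. therefore reads

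$$\mathrm{Err}(-e)\le C\|\mathbf g\|^2/\lambda^3+\|\mathbf g\|/\lambda,\tag{2}$$

where $C$ is a Lipschitz constant of the Hessian. Strong convexity alone gives $\|\mathcal I^*\|\le\|\mathbf g\|/\lambda$.

**Additional Notations.** Throughout, $d_{\min}$ and $d_{\max}$ are positive integers that bound all degrees, both before and after the removal. The choice $d_{\min}=1$ is always allowed. For a budget of $m$ edges we put

$$R=\sqrt{d_{\max}/d_{\min}},\qquad \eta=\frac{mk}{Nd_{\min}\lambda^{3/2}}.$$

## 3 Modeling the Perturbation from Edge Removal

By (1), the norm of $\mathbf z_v$ can be of order $\sqrt{d_v/d_{\min}}$, so a small change at a hub can have a large effect on the gradient. We therefore bound the changes $\delta_v$ in a norm that carries this weight.

Let $\mathbf f^{(t)}=\mathbf P^t\tilde{\mathbf D}^{-1/2}\mathbf X$, so that $\mathbf z_v=\sqrt{d_v}\,\mathbf f_v^{(k)}$. Define the *flux* of an edge $e_{ij}$ by

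$$\Phi(e_{ij})=\sum_{(v,u)\in\{(i,j),(j,i)\}}\Big(\frac{\|\mathbf f_v^{(0)}\|+\|\mathbf f_v^{(k)}\|}{2}+\sum_{t=0}^{k-1}\|\mathbf f_v^{(t+1)}-\mathbf f_u^{(t)}\|\Big).$$

The flux depends only on the original graph.

**Lemma 3.1.** *For every $F\subseteq E$,*

$$\sum_{v\in V}\sqrt{d_v'}\,\|\delta_v\|\le\sum_{e\in F}\Phi(e).$$

*Moreover, $\Phi(e)\le 6k/\sqrt{d_{\min}}$ for every edge.*

The lemma controls the changes in both the gradient and the Hessian.

**Proposition 3.2.** *Let*

$$\eta_F=\frac{\sqrt2\,(1+\|\hat\theta\|)}{\lambda N\sqrt{d_{\min}}}\sum_{e\in F}\Phi(e).$$

*Then $\|\mathbf g\|\le\lambda\eta_F$ and $\|\mathbf H'-\mathbf H\|\le\lambda R\eta_F$. If $|F|\le m$ and $\lambda\le1$, then $\eta_F\le23\sqrt{\log K}\,\eta$.*

Complete proofs of all statements are in Appendix A.

## 4 Theoretical Error Bounds

### 4.1 Upper Bound

**Theorem 4.1.** *For every graph and every $F\subseteq E$,*

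$$\mathrm{Err}(-F)\le\big(1-e^{-3R\eta_F}\big)\frac{\|\mathbf g\|}{\lambda}\le\eta_F\min\{1,3R\eta_F\}.\tag{3}$$

*The error of the Newton step obeys the same bounds. The influence function also satisfies*

$$\|\mathcal I^*(-F)-\mathcal I(-F)\|_{\mathbf H}\le\big(e^{3R\eta_F}-1\big)\,\|\mathcal I(-F)\|_{\mathbf H}.\tag{4}$$

*In particular, if $|F|\le m$ and $\lambda\le1$, then $\mathrm{Err}(-F)=O(\log K)\cdot\eta\min\{1,R\eta\}$.*

*Proof sketch.* The actual influence is $-\mathbf M^{-1}\mathbf g$, where $\mathbf M$ is the average Hessian of $\mathcal L'$ between the two models. Proposition 3.2 compares $\mathbf H$ with $\mathbf H'$. The self-concordance of cross-entropy, in the sense of Bach (2010), compares $\mathbf H'$ with $\mathbf M$. ∎

### 4.2 Matching Lower Bound

Call an estimator of $\mathcal I^*(-F)$ *local* if it is a function of $N,k,\lambda,\hat\theta,\mathbf H,F$ and of the connected components of $G$ that meet $F$, with their features and labels. The influence function, the Newton step and sums of single-edge Newton steps are all local.

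**Theorem 4.2.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $k\ge2$, let $m\ge1$, let $N$ be even, and suppose that*

$$\lambda\le\tfrac1{400},\qquad \min\{d_{\max},\lambda N\}\ge C_0d_{\min},\qquad \eta_*:=\eta\min\{1,\sqrt\lambda\,d_{\max}^{k/4}\}\le 1/C_0 .$$

*Then for every local estimator there is an instance with these parameters, with $K=D=2$ and $|F|\le m$, on which its error is at least*

$$c_0\,\eta_*\min\{1,R\eta_*\}.$$

*If also $d_{\max}^k\ge\lambda^{-2}$, then $\eta_*=\eta$. In that case, for two classes, the worst-case errors of the influence function, of the Newton step and of the best local estimator are all*

$$\asymp\ \min\Big\{\frac{mk}{Nd_{\min}\lambda^{3/2}},\ \ \frac{m^2k^2\,d_{\max}^{1/2}}{N^2\,d_{\min}^{5/2}\,\lambda^3}\Big\}.\tag{5}$$

*Proof sketch.* One component turns the removal of $m$ edges into a gradient of norm $\asymp\lambda\eta_*$. It spreads the flux over enough training nodes that their losses do not saturate. The remaining components contain hubs, and we choose their features in two ways. Both choices give the same $\hat\theta$ and $\mathbf H$, but the hubs contribute opposite third derivatives in a direction in which the model moves. A local estimator gives the same answer on both instances, while the retrained models differ. ∎

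**Remark 4.3.** The two theorems have the following consequences.

**(1)** Bound (3) improves (2) on every instance. It removes the first term of (2) and multiplies the second by at most $\min\{1,3R\eta_F\}$. By (4), the relative error tends to zero with $R\eta_F$. All fluxes can be computed in time $O(k(|V|+|E|)D)$, so every edge receives a certificate without propagation on a modified graph.

**(2)** With $m,k,\lambda,d_{\min}$ fixed, the rate is $\min\{1/N,\sqrt{d_{\max}}/N^2\}$. It is of second order for bounded degrees. It becomes first order when degrees of order $N^2$ are allowed, so a second-order guarantee is impossible without a restriction on the graph.

**(3)** In the second-order regime, multiplying both degree bounds by a common factor lowers the worst-case error quadratically. Hubs raise the error, even when they are far from the removed edges.

**(4)** Some lower bound on $d_{\max}^k$ is necessary for (5). Theorem 4.1 also holds with $\eta_F$ replaced by $8mRd_{\max}^k/(\lambda N)$ (Appendix A.3). For fixed depth and degrees, the second-order rate is therefore $m^2/(\lambda N)^2$, and Theorem 4.2 matches this rate too.

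### 4.3 Node Removal and Row Normalization

Removing a node $v_i$ deletes the node, its set $F_i$ of incident edges and its loss term, if it has one. As in Chen et al., the other losses keep the weight $1/N$. We put $\mathbf g=\nabla\mathcal L'(\hat\theta)$ as before.

**Corollary 4.4.** *Bounds (3) and (4) hold for the removal of $v_i$, with $\eta_F$ replaced by*

$$\eta_{F_i}+\frac{2\sqrt{d_i/d_{\min}}}{\lambda N}.$$

*If $d_i\le m$ and $\lambda\le1$, the error is thus $O(\log K)\cdot\eta\min\{1,R\eta\}$.*

*Assume the hypotheses of Theorem 4.2, together with $k\ge3$, $d_{\max}^{k-1}\ge\lambda^{-2}$ and $C_0d_{\min}\le m\le\min\{d_{\max},\lambda N/C_0\}$. Then every local estimator has worst-case error $\Omega(\eta\min\{1,R\eta\})$ over removals of one node of degree at most $m$.*

**Corollary 4.5.** *Let $\mathbf Z=\mathbf P^k\mathbf X$, with or without a bias. If $|F|\le m$ and $\lambda\le1$, the influence function and the Newton step have error $O(\log K)\cdot\eta^2$. Under the hypotheses of Theorem 4.2, every local estimator has worst-case error $\Omega(\eta_*^2)$.*

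## 5 Related Works

**Influence Functions.** For the removal of independent samples, Giordano et al. (2019) and Koh et al. (2019) prove finite-sample error bounds. Rubinstein and Hopkins (2026) replace global assumptions by local ones. They obtain rates that are tight up to logarithmic factors for logistic regression with Gaussian features. The Hessian comparison that we use goes back to Bach (2010), and Doikov and Koloskova (2026) apply it to unlearning. These works do not treat propagation on a graph. Heo et al. (2025) develop influence functions for edge edits in non-convex graph networks.

**Graph Unlearning.** The closest result is that of Chien et al. (2022). For row-normalized SGC, they bound the gradient residual of the Newton step by $O(k^2/(\lambda^4N))$. Their objective is $\lambda N$-strongly convex, which gives the parameter error quoted in the introduction. For logistic loss, Corollary 4.5 improves that error by a factor $d_{\min}^2/\lambda^2$ and shows that the factor $k^2$ is necessary.

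Wu et al. (2023) treat batches of edges. Dong et al. (2024) cover more general models, and bound the estimation error through the distance between the original and retrained parameters. Yi and Wei (2025) treat symmetric normalization. They normalize each feature column in a degree-weighted $\ell_1$ norm and assume uniformly bounded per-node gradients, so their setting differs from ours. Lemma 3.1 builds on the layer-by-layer argument of Chien et al. and on the local residual argument of Yi and Wei.

**Limits of Local Information.** Comparing two indistinguishable instances is a standard way to prove lower bounds. A recent preprint (arXiv:2612.40003) applies it to unlearning, with least-squares datasets that share an optimum and a Hessian. Jenkinson Alvarez (2026) shows that finitely many derivatives do not determine exact logistic updates. Our construction is quantitative, is realized by edge removals, and matches the upper bound.

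## 6 Conclusions

Under the hypotheses of Theorem 4.2, and when $d_{\max}^k\ge\lambda^{-2}$, the worst-case error of edge influence in SGC is given by (5). The influence function is then optimal among local estimators, up to a constant.

Our results concern cross-entropy, and the lower bounds have large constants. The hard graphs are disconnected and mostly unlabeled, so the error on a particular dataset can be much smaller. When $d_{\max}^k<\lambda^{-2}$, we determine the dependence on $m$, $N$ and $\lambda$ for fixed depth and degrees. The exact dependence on depth and degrees in that regime remains open.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

For a matrix $\mathbf f$ with rows $\mathbf f_v$, put $\|\mathbf f\|_\bullet=\sum_vd_v'\|\mathbf f_v\|$. Since $\sum_vd'_v\mathbf P'_{vu}=d'_u$, multiplication by $\mathbf P'$ does not increase this norm. From $d_v\mathbf f_v^{(t+1)}=\sum_u\tilde{\mathbf A}_{vu}\mathbf f_u^{(t)}$ we get

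$$d_v'\big((\mathbf P'\mathbf f^{(t)})_v-\mathbf f_v^{(t+1)}\big)=\sum_{u:\,uv\in F}\big(\mathbf f_v^{(t+1)}-\mathbf f_u^{(t)}\big).$$

Also $\mathbf f'^{(t+1)}-\mathbf f^{(t+1)}=\mathbf P'(\mathbf f'^{(t)}-\mathbf f^{(t)})+(\mathbf P'\mathbf f^{(t)}-\mathbf f^{(t+1)})$. By induction,

$$\|\mathbf f'^{(k)}-\mathbf f^{(k)}\|_\bullet\le\|\mathbf f'^{(0)}-\mathbf f^{(0)}\|_\bullet+\sum_{t<k}\sum_v\sum_{u:\,uv\in F}\|\mathbf f_v^{(t+1)}-\mathbf f_u^{(t)}\|.\tag{6}$$

Let $c_v=d_v-d_v'$ be the number of removed edges at $v$. Then $\sqrt{d_v'}(\sqrt{d_v}-\sqrt{d_v'})\le c_v/2$, so

$$\|\mathbf f'^{(0)}-\mathbf f^{(0)}\|_\bullet=\sum_v\sqrt{d_v'}\big(\sqrt{d_v}-\sqrt{d_v'}\big)\|\mathbf f_v^{(0)}\|\le\sum_v\frac{c_v}2\|\mathbf f_v^{(0)}\|.$$

Likewise, $\delta_v=\sqrt{d_v'}(\mathbf f_v'^{(k)}-\mathbf f_v^{(k)})-(\sqrt{d_v}-\sqrt{d_v'})\mathbf f_v^{(k)}$ gives

$$\sum_v\sqrt{d_v'}\|\delta_v\|\le\|\mathbf f'^{(k)}-\mathbf f^{(k)}\|_\bullet+\sum_v\frac{c_v}2\|\mathbf f_v^{(k)}\|.$$

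These three inequalities prove the first claim, without any assumption on the degrees.

Every row of every $\mathbf f^{(t)}$ has norm at most $d_{\min}^{-1/2}$. Hence $\Phi(e)\le(4k+2)/\sqrt{d_{\min}}\le6k/\sqrt{d_{\min}}$. ∎

### A.2 Proof of Proposition 3.2

Let $\mathbf p(\mathbf s)$ be the softmax of the logits $\mathbf s$, and let $\Sigma(\mathbf s)=\mathrm{diag}(\mathbf p)-\mathbf p\mathbf p^\top$ be its Jacobian. The gradient of $\ell$ is $\bar{\mathbf z}(\mathbf p-\mathbf e_y)^\top$, and its Hessian is $\bar{\mathbf z}\bar{\mathbf z}^\top\otimes\Sigma$.

Two coordinates of a vector $\mathbf a$ differ by at most $\sqrt2\|\mathbf a\|$. Hence $\mathbf a^\top\Sigma\mathbf a=\mathrm{Var}_{\mathbf p}(\mathbf a)\le\|\mathbf a\|^2/2$. The derivative of this variance as $\mathbf s$ moves in direction $\mathbf b$ is $\mathbb E_{\mathbf p}[(\mathbf a-\mathbb E\mathbf a)^2(\mathbf b-\mathbb E\mathbf b)]$. Its absolute value is at most $\sqrt2\|\mathbf b\|\mathrm{Var}_{\mathbf p}(\mathbf a)$. Integration gives

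$$\|\Sigma(\mathbf s+\mathbf b)-\Sigma(\mathbf s)\|\le\frac{\|\mathbf b\|}{\sqrt2},\qquad e^{-\sqrt2\|\mathbf b\|}\Sigma(\mathbf s)\preceq\Sigma(\mathbf s+\mathbf b)\preceq e^{\sqrt2\|\mathbf b\|}\Sigma(\mathbf s).\tag{7}$$

Put $r_v=\sqrt{2d_v'/d_{\min}}\in[\sqrt2,\sqrt2R]$. By (1), $\|\bar{\mathbf z}_v'\|\le r_v$ and $\|\bar{\mathbf z}_v\|\le\sqrt2R$. The gradient of node $v$ changes by

$$\|\bar{\mathbf z}_v'(\mathbf p'-\mathbf p)^\top+(\bar{\mathbf z}_v'-\bar{\mathbf z}_v)(\mathbf p-\mathbf e_y)^\top\|\le\big(\tfrac12r_v\|\hat\theta\|+\sqrt2\big)\|\delta_v\|\le(1+\|\hat\theta\|)\,r_v\|\delta_v\|.$$

Its Hessian changes by $\bar{\mathbf z}_v'\bar{\mathbf z}_v'^\top\otimes(\Sigma'-\Sigma)+(\bar{\mathbf z}_v'\bar{\mathbf z}_v'^\top-\bar{\mathbf z}_v\bar{\mathbf z}_v^\top)\otimes\Sigma$, which has norm at most

$$\big(r_v^2\|\hat\theta\|/\sqrt2+\sqrt2R\big)\|\delta_v\|\le R\,(1+\|\hat\theta\|)\,r_v\|\delta_v\|.$$

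Averaging over the training nodes and applying Lemma 3.1 proves the first two claims.

Finally, $\mathcal L(\hat\theta)\le\mathcal L(0)=\log K$ gives $\|\hat\theta\|\le\sqrt{2\log K/\lambda}$. For $\lambda\le1$ we obtain $\eta_F\le6\sqrt2(1+\sqrt{2\log K})\,\eta\le23\sqrt{\log K}\,\eta$. ∎

### A.3 Proof of Theorem 4.1

Let $\mathbf u=\mathcal I^*(-F)$ and $\mathbf M=\int_0^1\nabla^2\mathcal L'(\hat\theta+t\mathbf u)\,dt$. Then $\mathbf M\mathbf u=-\mathbf g$ and $\mathbf M\succeq\lambda\mathbf I$, so $\|\mathbf u\|\le\eta_F$.

Along this segment, the logits of each node move by at most $\sqrt2R\eta_F$. By (7),

$$e^{-2R\eta_F}\mathbf H'\preceq\mathbf M\preceq e^{2R\eta_F}\mathbf H'.$$

Since $\mathbf H,\mathbf H'\succeq\lambda\mathbf I$, Proposition 3.2 gives $\mathbf H'\preceq(1+R\eta_F)\mathbf H$ and $\mathbf H\preceq(1+R\eta_F)\mathbf H'$. With $a=3R\eta_F$, it follows that

$$e^{-a}\mathbf H\preceq\mathbf M\preceq e^a\mathbf H.\tag{8}$$

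Therefore

$$\mathbf M^{-1}-\mathbf H^{-1}\preceq(1-e^{-a})\mathbf M^{-1}\preceq(1-e^{-a})\lambda^{-1}\mathbf I,$$

and the same holds with $\mathbf M$ and $\mathbf H$ exchanged. As $\mathcal I^*-\mathcal I=(\mathbf H^{-1}-\mathbf M^{-1})\mathbf g$, this proves (3). Using $\mathbf H'$ in place of $\mathbf H$ proves the claim for the Newton step. By (8), $\|\mathbf H^{1/2}\mathbf M^{-1}\mathbf H^{1/2}-\mathbf I\|\le e^a-1$, which proves (4). ∎

This proof uses only three facts: $\|\bar{\mathbf z}'_v\|\le\sqrt2R$, $\|\mathbf g\|\le\lambda\eta_F$ and $\|\mathbf H'-\mathbf H\|\le\lambda R\eta_F$. For Remark 4.3(4), only nodes within distance $k$ of an endpoint of a removed edge are affected, and there are at most $2md_{\max}^k$ of them. Each changes its gradient by at most $4R$ and its Hessian by at most $R^2$. So the three facts also hold with $8mRd_{\max}^k/(\lambda N)$ in place of $\eta_F$.

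### A.4 Two Lemmas for the Lower Bound

Let $K=D=2$, with labels $y=\pm1$. The loss depends on $\theta$ only through the difference $\mathbf w\in\mathbb R^3$ of its two columns. The minimizer has the form $(\mathbf w/2,-\mathbf w/2)$, where $\mathbf w$ minimizes

$$J(\mathbf w)=\frac1N\sum_{v\in V_{\rm train}}\varphi(y_v\langle\mathbf w,\bar{\mathbf z}_v\rangle)+\frac\lambda4\|\mathbf w\|^2,\qquad\varphi(s)=\log(1+e^{-s}).$$

Distances between minimizers in $\theta$ are those in $\mathbf w$ divided by $\sqrt2$. The Hessian of $J$ determines $\mathbf H$. Primes on $\varphi$ denote derivatives, and we call the argument of $\varphi$ the *margin*.

The first lemma completes a small training set in two ways that a local estimator cannot distinguish.

**Lemma A.1.** *Let $N$ be even, $\lambda N\ge100$, $10\le\tau\le(4\lambda)^{-1/2}$ and $\rho\ge1/4$. Put $\hat{\mathbf w}=(\tau,0,0)$. Take an even number, at most $\lambda N/100$, of examples $(\mathbf z_v,y_v)$, whose representations change to $\mathbf z_v'$ with $\|\bar{\mathbf z}_v'\|\le2$. Let $J_0$ and $J_0'$ be their total loss divided by $N$, before and after the change. Suppose that $\nabla J_0(\hat{\mathbf w})=0$, and that $\gamma=\nabla J_0'(\hat{\mathbf w})$ satisfies*

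$$\|\gamma\|\le6|\gamma_2|,\qquad\rho\|\gamma\|\le\lambda/100 .$$

*Then there are two ways to complete the training set to size $N$, using unchanged examples with $\|\mathbf z\|\le3\rho$, with the following properties. Before the change, both objectives have minimizer $\hat{\mathbf w}$ and the same Hessian there. After the change, their minimizers satisfy*

$$\|\mathbf w^+-\mathbf w^-\|\ge\frac{\rho\|\gamma\|^2}{144000\,\lambda^2}.$$

*Proof. Step I: The two completions.* Put

$$\mu=2\log(12\rho),\qquad\alpha=\mu/\tau,\qquad p=\lfloor\lambda N/100\rfloor\ge\lambda N/200 .$$

Then $\mu>2$. Also $\alpha\le\rho$, because $\mu/\rho\le8\log3<\tau$.

Fix a sign $\sigma=\pm1$. For each $y=\pm1$ and each entry $\beta$ of the list $(2,-1,-1)$, add $p$ examples with representation $y(\alpha,\sigma\beta\rho)$ and label $y$. They satisfy $\|\mathbf z\|\le3\rho$ and $\|\bar{\mathbf z}\|\le5\rho$, and they contribute

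$$\Psi_\sigma(\mathbf w)=\frac pN\sum_{y,\beta}\varphi(\alpha w_1+\sigma\beta\rho w_2+yw_3).$$

Since $\sum\beta=0$ and $\sum y=0$,

$$\nabla\Psi_\sigma(\hat{\mathbf w})=\frac{6p}N\varphi'(\mu)\,(\alpha,0,0),\qquad\nabla^2\Psi_\sigma(\hat{\mathbf w})=\frac{6p}N\varphi''(\mu)\,\mathrm{diag}(\alpha^2,2\rho^2,1).$$

Neither depends on $\sigma$.

An even number $N_0\ge N/2$ of examples remains to be chosen. Give half of them each label $y$, with representation $y(\xi,0)$. Their loss does not depend on $w_2$. The full gradient vanishes at $\hat{\mathbf w}$ exactly when

$$\frac{N_0}N\,\xi\,|\varphi'(\xi\tau)|=\frac{\lambda\tau}2-\frac{6p}N\alpha|\varphi'(\mu)|.$$

The right side lies in $[0,\lambda\tau/2]$, because $\alpha|\varphi'(\mu)|\le\mu e^{-\mu}/\tau\le1$. The left side is $0$ at $\xi=0$. At $\xi=1/\tau$ it is at least $1/(8\tau)\ge\lambda\tau/2$. Hence some $\xi\in[0,1/\tau]$ solves the equation, for both signs. The resulting objectives $J_\pm$ share the minimizer $\hat{\mathbf w}$ and the Hessian there.

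*Step II: The second coordinate moves.* The changed objectives $J_\pm'$ are $\lambda/2$-strongly convex and have gradient $\gamma$ at $\hat{\mathbf w}$. Their minimizers therefore lie in the ball $\mathcal B$ around $\hat{\mathbf w}$ of radius $2\|\gamma\|/\lambda\le1/(50\rho)$.

On $\mathcal B$, every margin in $\Psi_\pm$ is within $0.1$ of $\mu$. Using $\varphi''(s)\le\min\{e^{-s},1/4\}$ and $e^{-\mu}=1/(144\rho^2)$, we have on $\mathcal B$

$$\|\nabla^2\Psi_\pm\|\le\frac{6\lambda}{100}\cdot\frac{25\rho^2e^{0.1}}{144\rho^2}\le\frac{2\lambda}{100},\qquad\|\nabla^2J_0'\|\le\frac\lambda{100}.$$

So for all $\mathbf w,\tilde{\mathbf w}\in\mathcal B$,

$$\Big|\partial_2J_\pm'(\mathbf w)-\partial_2J_\pm'(\tilde{\mathbf w})-\frac\lambda2(w_2-\tilde w_2)\Big|\le\frac{3\lambda}{100}\|\mathbf w-\tilde{\mathbf w}\|.$$

Apply this to $J_+'$ at the pair $(\mathbf w^+,\hat{\mathbf w})$, and to $J_-'$ at the pair $(\mathbf w^+,\mathbf w^-)$. We get

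$$|w_2^+|\ge\frac2\lambda\Big(\frac16-\frac6{100}\Big)\|\gamma\|\ge\frac{\|\gamma\|}{5\lambda},\qquad|\partial_2J_-'(\mathbf w^+)|\le\lambda\|\mathbf w^+-\mathbf w^-\|.\tag{9}$$

*Step III: The minimizers separate.* Put $x=\rho w_2^+$ and $s_y=\alpha w_1^++yw_3^+$. Since $\partial_2J_+'(\mathbf w^+)=0$,

$$\partial_2J_-'(\mathbf w^+)=\partial_2(\Psi_--\Psi_+)(\mathbf w^+)=-\frac{p\rho}N\sum_{y,\beta}\beta\big[\varphi'(s_y+\beta x)+\varphi'(s_y-\beta x)-2\varphi'(s_y)\big].$$

The last term in the bracket could be inserted because $\sum\beta=0$. Each bracket equals $\beta^2x^2\varphi'''(s_{y,\beta})$ for some $s_{y,\beta}$ within $0.1$ of $\mu$.

For $s\ge1$, the function $-\varphi'''(s)=\varphi''(s)\tanh(s/2)$ is positive, and its logarithmic derivative $1/\sinh s-\tanh(s/2)$ lies in $[-1,1]$. So for each $y$,

$$-\sum_\beta\beta^3\varphi'''(s_{y,\beta})\ge(8e^{-0.1}-2e^{0.1})|\varphi'''(\mu)|\ge5|\varphi'''(\mu)|.$$

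Since $e^{-\mu}\le1/9$,

$$|\varphi'''(\mu)|=\frac{e^{-\mu}(1-e^{-\mu})}{(1+e^{-\mu})^3}\ge\frac1{288\rho^2}.$$

Hence $|\partial_2J_-'(\mathbf w^+)|\ge\lambda\rho(w_2^+)^2/5760$. Combining this with (9) proves the lemma. ∎

The second lemma describes a subgraph that carries flux away from an edge. Fix an integer $B\ge16$. A *funnel* of height $h\ge1$ is a set of nodes, divided into layers $V_0,\dots,V_h$, with the following properties.

- Apart from self-loops, the edges touching it are $q$ *entry edges* between $V_0$ and the outside, edges between consecutive layers, and edges that partition $V_h$ into cliques of size $B$.
- Within each layer, all nodes have the same number of *backward* edges, at most $B/16$. These are the edges to the previous layer, or the entry edges in the case of $V_0$.
- Within each layer $V_j$ with $j<h$, all nodes have the same number of *forward* edges to $V_{j+1}$, at least $B$.

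We call $V_h$ the *basin* and put $\mathrm{vol}=\sum_{v\in V_h}d_v$. Let $\mathcal S_t$ be the event that $U_0,\dots,U_t$ all lie in the funnel.

**Lemma A.2.** *Suppose that $\mathrm{vol}\ge10kq$.*

*(a) From a uniform starting node in the basin, the walk leaves the funnel within $k$ steps with probability at most $kq/\mathrm{vol}$. At time $k$ it lies in $V_0\cup\dots\cup V_{h-1}$ with probability at most $1/10$.*

*(b) For $i\in V_0$, we have $\mathbb P_i(\mathcal S_k)\ge5/6$.*

*(c) For $i\in V_0$ and every integer $T$ with $2h\le T\le k$, we have $\sum_{t=0}^{T-1}\mathbb P_i(\mathcal S_t,\ U_t\in V_h)\ge T/10$.*

*Proof.* Outside the basin, a step goes forward with probability at least $B/(B+B/16+1)\ge8/9$. In the basin, a step goes backward with probability at most $1/17$.

(a) The initial law is at most $d_v/\mathrm{vol}$ at every node $v$. This persists at all times, since the degree measure is invariant. So a given entry edge is crossed outward at a given step with probability at most $1/\mathrm{vol}$. A union bound proves the first claim.

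Let $E_j$ be the number of edges between $V_j$ and $V_{j+1}$. Then $E_{h-1}\le\mathrm{vol}/17$ and $E_{j-1}\le E_j/16$. For $j<h$, the degrees in $V_j$ sum to at most $\frac98E_j$. The second probability is thus at most $\frac98\cdot\frac{16}{15}\cdot\frac1{17}<\frac1{10}$.

(b) Regard the outside as layer $-1$. Until the walk reaches the basin or leaves, $16^{-\text{layer}}$ is a supermartingale. So the walk leaves before reaching the basin with probability at most $1/16$.

Until the walk leaves, its layer is a Markov chain. The exit bound in (a) therefore holds from each individual basin node. The total exit probability is at most $\frac1{16}+\frac1{10}<\frac16$.

(c) Let $Y_t$ be $h$ minus the layer of $U_t$, frozen once the walk leaves. Its drift is at most $-7/9$ when $1\le Y_t\le h$, and at most $1/17$ otherwise. Let $n$ be the expected number of times $t<T$ with $1\le Y_t\le h$. Then

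$$0\le\mathbb EY_T\le h-\tfrac79n+\tfrac1{17}T.$$

Since $h\le T/2$, this gives $n\le0.72\,T$. By (b), the sum in (c) is at least $\frac56T-n\ge T/10$. ∎

### A.5 Proof of Theorem 4.2

We take $C_0$ sufficiently large. The constants in $\asymp$ below do not depend on $C_0$.

*Step I: Parameters.* Choose powers of two

$$q\in(m/2,m],\qquad B\in[16d_{\min},32d_{\min}),\qquad L\in(d_{\max}/4,d_{\max}/2].$$

Then $L\ge16B$. Put $\tau=\min\{(4\lambda)^{-1/2},d_{\max}^{k/4}\}$, so that $\tau\ge10$. Let $\Lambda$ be the least power of two that is at least $\max\{B,16\tau qk/B\}$, and put $n_0=\min\{q,\Lambda/16\}$. The hypotheses give

$$\Lambda\le\max\{B,32\tau qk/B\}\le\lambda N/100,\qquad q/n_0\le\max\{1,B/(\tau k)\}\le B/16 .$$

We also have

$$16\le\Lambda/n_0\le\max\{B,2\tau k\}\le L^{\lfloor k/2\rfloor}.$$

The last inequality holds because $\lfloor k/2\rfloor\ge k/3$ and $2k\,d_{\max}^{k/4}\le(d_{\max}/4)^{k/3}$ once $d_{\max}\ge2^{20}$.

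Let $h$ be the least integer with $L^h\ge\Lambda/n_0$, so that $1\le h\le k/2$. We factor $\Lambda/n_0=b_0\cdots b_{h-1}$ into powers of two in $[16,L]$, as follows. Write $\Lambda/n_0=L^{h-1}r$ with $2\le r\le L$. If $r\ge16$, use the factors $L,\dots,L,r$. Otherwise $h\ge2$, and we use $L/16,L,\dots,L,16r$.

Put $n_{j+1}=b_jn_j$. Then $n_1\ge B$, since either $n_1=\Lambda$ or $b_0\ge L/16$.

*Step II: The affected component.* Take layers $V_j$ of size $n_j$. With $a_j=\max\{B,b_j\}$, join $V_j$ to $V_{j+1}$ by $n_{j+1}/a_j$ disjoint copies of the complete bipartite graph $K_{a_j/b_j,\,a_j}$. The forward degrees are $a_j\in[B,L]$, and the backward degrees are $a_j/b_j\le B/16$. Partition $V_h$ into cliques of size $B$. We call this the *central funnel*. Its basin has $\Lambda$ nodes.

A *reservoir* is a complete $B$-ary tree of height at least one, with at least $k$ leaves, in which each group of sibling leaves is made into a clique. Take $q$ positive and $q$ negative reservoirs. Join each root to one node of $V_0$, so that every node of $V_0$ receives $q/n_0$ roots of each sign. Let $F$ consist of the $q$ edges to the negative roots.

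Before and after the removal, all degrees lie between $B$ and $L+B/8+1\le d_{\max}$. Nodes in the reservoirs and in the central basin have degree at most $9B/8$. After the removal, Lemma A.2 applies to the central funnel, which has $q$ entry edges. It also applies to each positive reservoir, which has one.

Give the central funnel the feature $(0,\frac12)$. Give the reservoirs the features $(\pm\frac12,\frac12)$, according to their sign. The training nodes of this component are the $\Lambda$ nodes of the central basin, half with each label.

Partition the component into the central layers and, for each sign and depth, the reservoir nodes of that sign and depth. In both graphs, the number of neighbors that a node has in any cell depends only on its own cell. Features are constant on cells, so representations are too. Write $\mathbf z$ and $\mathbf z'$ for the common representation of the training nodes before and after the removal.

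Before the removal, exchanging the positive and negative reservoirs is an automorphism that negates the first feature. So $z_1=0$, and all margins at $\hat{\mathbf w}=(\tau,0,0)$ vanish. The labels are balanced, so $\nabla J_0(\hat{\mathbf w})=0$.

*Step III: The gradient after the removal.* From now on, $\mathrm{vol}\asymp B\Lambda$ refers to the central basin. Let $\pi$ be the probability that a walk in $G'$, started at a training node, is in a positive reservoir at time $k$. It is the same for all these training nodes. Lemma A.2(a) gives $\pi\le kq/\mathrm{vol}$.

For a lower bound, consider walks that stay in the central funnel up to a time $t<k$, then cross an entry edge $ij$ with $i\in V_0$, and then stay in the reservoir of $j$. These events are disjoint. Reversibility gives

$$\sum_{v\in V_h}d_v'\,\mathbb P_v(\mathcal S_t,U_t=i)\cdot\frac1{d_i'}=\mathbb P_i(\mathcal S_t,U_t\in V_h).$$

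Apply Lemma A.2(c) to the central funnel and Lemma A.2(b) to the reservoirs. This gives

$$\mathrm{vol}\cdot\pi\ \ge\ \frac56\sum_{\text{entry edges }ij}\ \sum_{t<k}\mathbb P_i(\mathcal S_t,U_t\in V_h)\ \ge\ \frac{qk}{12}.\tag{10}$$

Thus $\pi\asymp qk/(B\Lambda)$, and $\tau\pi\le1/16$.

By (1), the degree bounds and Lemma A.2(a),

$$\pi/3\le z_1'\le\pi,\qquad1/3\le z_2'\le1 .$$

In particular $\|\bar{\mathbf z}'\|\le2$. Since $\varphi'(s)-\varphi'(-s)=\tanh(s/2)$,

$$\gamma=\nabla J_0'(\hat{\mathbf w})=\frac\Lambda{2N}\tanh\Big(\frac{\tau z_1'}2\Big)\bar{\mathbf z}'.$$

It follows that $\|\gamma\|\le6\gamma_2$ and

$$\zeta:=\frac{\|\gamma\|}\lambda\asymp\frac{\tau qk}{\lambda NB}\asymp\eta_*.$$

*Step IV: The remaining components.* Put $\rho=\min\{R/12,\,1/(100\zeta)\}$. For large $C_0$ we have $\rho\ge1/4$, so Lemma A.1 applies. Its additional examples have norm at most $3\rho\le R/4$. We realize each of them in a separate component.

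Take a center clique and $s=\lfloor R^2\rfloor-1$ outer cliques, all of size $d_{\min}$. Join each outer clique completely to the center. Center nodes have degree $(s+1)d_{\min}\le d_{\max}$, and outer nodes have degree $2d_{\min}$. From any node, the next step lands in an outer clique with probability at least $1/2$.

If all nodes of this component carry the same feature $\mathbf x$, then by (1) a center node has representation $\kappa\mathbf x$, where

$$\kappa\ge\tfrac12\sqrt{(s+1)/2}\ge R/4 .$$

So every vector of norm at most $R/4$ is obtained with $\|\mathbf x\|\le1$. We label one center node and leave the others unlabeled.

The two resulting instances share $\hat\theta$, $\mathbf H$, $F$ and the component containing $F$. A local estimator gives the same answer on both. By Lemma A.1, their actual influences differ by at least a constant times

$$\rho\zeta^2\asymp\eta_*\min\{1,R\eta_*\}.$$

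On one of the two instances, the error is at least half of this distance. Together with Theorem 4.1, this also proves (5). ∎

### A.6 Proof of Corollary 4.4

*Upper bound.* Every surviving node has the same representation as it would after removing $F_i$. The first claim of Lemma 3.1 needs no degree assumption, so the estimates of Appendix A.2 apply to the surviving nodes.

The deleted loss has gradient norm at most $2\sqrt{d_i/d_{\min}}$, and Hessian norm at most $d_i/d_{\min}\le R\sqrt{d_i/d_{\min}}$. Hence the three facts used in Appendix A.3 hold with the stated replacement for $\eta_F$. When $d_i\le m$ and $\lambda\le1$, the added term is at most $2\eta$.

*Lower bound.* We modify Appendix A.5. Take a power of two $q\in(m/8,m/4]$, so that $q\ge B$. Put $\tau=(4\lambda)^{-1/2}$, which is at most $d_{\max}^{(k-1)/4}$, and put $n_0=q$. Let $\Lambda$ be the least power of two that is at least $\max\{16q,16\tau qk/B\}$. For large $C_0$,

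$$\Lambda\le\lambda N/100,\qquad16\le\Lambda/n_0\le2\tau k\le L^{\lfloor(k-1)/2\rfloor}.$$

The central funnel can therefore be built with height $h\le(k-1)/2$.

In place of the edges between $V_0$ and the roots, add two unlabeled nodes $u_+$ and $u_-$ with feature $(0,\frac12)$. Join each to all of $V_0$ and to the $q$ roots of its own sign. Their degree is $2q+1\in[B,m]$. Each forms its own cell of the partition in Step II, and the automorphism exchanges them. The removed node is $u_-$.

A crossing now takes two steps. The step from $u_+$ to a positive root has probability $q/(2q+1)\ge1/3$. Using Lemma A.2(c) with $T=k-1$, inequality (10) becomes $\mathrm{vol}\cdot\pi\ge q(k-1)/36$. The rest of Steps III and IV is unchanged. ∎

### A.7 Proof of Corollary 4.5

Take $\mathbf f^{(t)}=\mathbf P^t\mathbf X$. Then $\mathbf f'^{(0)}=\mathbf f^{(0)}$, and (6) gives $\sum_vd_v'\|\delta_v\|\le4mk$. Every augmented representation has norm at most $\sqrt2$. Appendices A.2 and A.3 therefore apply with $r_v=\sqrt2$, with $R$ replaced by $1$, and with $\eta_F$ replaced by

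$$\frac{4\sqrt2\,(1+\|\hat\theta\|)\,mk}{\lambda Nd_{\min}}=O(\sqrt{\log K})\cdot\eta .$$

For the lower bound, use the affected component of Appendix A.5. Now $\mathbf z=(0,\frac12)$ and $\mathbf z'=(\frac\pi2,\frac12)$, where $\pi$ is the probability from Step III. So again $\zeta\asymp\eta_*$. Apply Lemma A.1 with $\rho=1/4$. The additional examples have norm less than $1$, and each is realized by a clique of size $d_{\min}$ with constant features. The two actual influences differ by $\Omega(\eta_*^2)$.

For a model without a bias, delete the last coordinate of $\bar{\mathbf z}$ and of $\mathbf w$ throughout. All the estimates remain valid. ∎
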